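# Optimal Query Complexity for Selective Sampling via Online Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selective sampling with a noisy expert, adversarial contexts and a general model class equipped with an online regression oracle. The query bound of Sekhari, Sridharan, Sun and Wu (2023a) charges one query to every round with a small margin, plus a term proportional to the eluder dimension. We give a randomized algorithm that keeps their regret bound, under their assumptions, and charges each such round only a fraction of a query. The new bound is never larger, up to a constant. It can be smaller by a power of the number of rounds, and it remains useful when the eluder dimension is infinite.

For every prescribed sequence of margins, we prove a lower bound that matches the new bound up to logarithms, and we determine the minimax trade-off between regret and queries up to constants. For imitation learning with horizon $H$, the method also removes a factor of $H$ from the query bound, at the cost of a factor $\log 2H$.

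## 1 Introduction

A selective sampler predicts a label for each context in a stream and decides whether to pay an expert for feedback. Sekhari et al. (2023a) reduced this problem to online regression. Their algorithm SAGE handles any model class, multiple actions and adaptively chosen contexts, and it extends to interactive imitation learning (IL). To our knowledge, its guarantee is still the best one in this generality.

SAGE queries whenever it cannot certify its prediction. It therefore never departs from the optimal action on an unqueried round, which is more than its regret bound requires. When the oracle is confident and wrong, its squared error is large, and a random subsample of such rounds is enough to correct it. The right sampling rate depends on the regret that small margins already make unavoidable. This quantity is unknown, but we show that one counter tracks it within a constant factor.

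Sampling at a rate inverse to the estimated margin is an idea of Cesa-Bianchi, Gentile and Zaniboni (2006), and is related to inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Our contributions are the self-tuning rule, its analysis for general classes, and the matching lower bounds. Appendix A discusses other work.

## 2 Contributions and Overview of Results

### 2.1 Selective Sampling

Let $m_t$ be the expert's margin in round $t$, and let $T_\epsilon$ count the rounds with $m_t\le\epsilon$. Let $R$ be the normalized regret of the oracle and $\mathfrak E_\epsilon$ the eluder dimension. Theorem 1 of Sekhari et al. (2023a), in the form reached in its proof, bounds the regret and the number of queries by

$$\mathrm{Reg}_T=O(B_T),\quad B_T:=\inf_\epsilon\Big\{\epsilon T_\epsilon+\frac R\epsilon\Big\},\qquad N_T=O\Big(\inf_\epsilon\Big\{T_\epsilon+\frac{R\,\mathfrak E_\epsilon}{\epsilon^2}\Big\}\Big).\tag{1}$$

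Infima over $\epsilon$ range over $(0,1]$ throughout.

- **Fewer queries at the same regret (Theorem 1).** In the query bound, we replace $T_\epsilon$ by
$$D_\epsilon=\sum_{t:\,m_t\le\epsilon}\min\{1,\epsilon^\star_t/m_t\}\le T_\epsilon.$$
Here $\epsilon_t^\star$ is the scale that balances the regret bound after $t$ rounds. The algorithm needs no knowledge of the margins or of $\mathfrak E_\epsilon$. On a simple instance it makes $\tilde O(T^{2/3})$ queries, while SAGE makes $T$.
- **The whole trade-off (Theorems 2 and 3, Corollary 2).** Consider classes of size $2^d$ and eluder dimension of order $E\ge d$. With a budget of order $d/\eta^2$ queries, the minimax regret is of order
$$B_T+\sum_{t:\,m_t\le\eta\sqrt E}\frac{\eta^2}{m_t\vee\eta}.$$
- **Optimality for each margin sequence (Corollary 3).** Every learner with the regret guarantee in (1) needs our number of queries in the worst case, up to a factor $\log^2T$ and an additive $d$.

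### 2.2 Imitation Learning

The IL query bound of Sekhari et al. (2023a, Theorem 6) is of order $H\sum_h(T_{\epsilon,h}+R_h\mathfrak E_{\epsilon,h}/\epsilon^2)$. Theorem 4 replaces the leading $H$ by $\log 2H$ and discounts $T_{\epsilon,h}$ quadratically. The regret bound grows by at most a factor $O(\log 2H)$. As in their work, only margins along the comparator's trajectory matter.

## 3 Selective Sampling

Let $\mathcal F$ be a class of maps $\mathcal X\to\mathbb R^K$ containing an unknown $f^\star$. In round $t$, an adversary who sees the past chooses $x_t$. The learner predicts $\hat y_t\in[K]$ and chooses $Z_t\in\{0,1\}$. A fresh label $y_t\sim\phi(f^\star(x_t))$ is then drawn, and is revealed if $Z_t=1$. We use the model of Sekhari et al. (2023a).

**Assumption 1.** The link is $\phi=\nabla\Phi$. On a convex set containing all values of $\mathcal F$ and of the oracle, $\Phi$ is $\lambda$-strongly convex, and $\phi$ is $\gamma$-Lipschitz with values in the simplex. On every sequence of at most $T$ examples, the oracle has regret at most $\mathrm{Reg}(\mathcal F;T)$ against $\mathcal F$ for the loss $\ell_\phi(v,y)=\Phi(v)-v[y]$.

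The margin of $v$ is the difference between the two largest coordinates of $\phi(v)$. Write $m_t$ for the margin of $f^\star(x_t)$ and $y_t^\star$ for its most likely label. Define

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\mathbf 1\{\hat y_t\ne y_t\}-\mathbf 1\{y^\star_t\ne y_t\}\big),\qquad N_T=\sum_{t=1}^TZ_t.$$

Let $T_\epsilon(t)=\#\{s\le t:m_s\le\epsilon\}$ and $T_\epsilon=T_\epsilon(T)$. For $\delta\in(0,1)$, and with $H=1$ in this section, put

$$\iota=\log\frac{4H(2+\log_2T)}\delta,\qquad\Psi=\frac4\lambda\mathrm{Reg}(\mathcal F;T)+\frac{4\iota}{\lambda^2},\qquad R=4\gamma^2\Psi+2\iota.$$

Let $n(\eta)=\lceil 8R/\eta^2\rceil$. Unless stated otherwise, asymptotic notation hides only absolute constants.

> **Algorithm 1: THinning bY Margin Estimates (THYME)**
>
> The input is an initial floor $\eta_1\in(0,1]$, by default $1$. In round $t$, let $f_t$ be the oracle's current predictor.
>
> 1. Play $\hat y_t=\arg\max_k\phi(f_t(x_t))[k]$. Let $\hat m_t$ be the margin of $f_t(x_t)$, and set $u_t=\hat m_t\vee\eta_t$.
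> 2. Compute the width, with $\sup\emptyset=0$:
> $$w_t=\sqrt2\gamma\,\sup\Big\{\|f(x_t)-f_t(x_t)\|:\ f\in\mathcal F,\ \sum_{s<t}Z_s\|f(x_s)-f_s(x_s)\|^2\le\Psi\Big\}.$$
> 3. Query with probability $p_t=\mathbf 1\{2w_t\ge u_t\}\,\eta_t/u_t$. Pass any queried example to the oracle.
> 4. *Flag* the round if $\hat m_t<\eta_t$. Once $n(\eta_t)$ rounds have been flagged at the current floor, halve the floor.

**Definition 1** (Eluder dimension; Russo and Van Roy, 2013; Foster et al., 2020). $\mathfrak E(\mathcal F,\beta_0;f^\star)$ is the largest length of a sequence $(x_i,g_i)$ in $\mathcal X\times\mathcal F$ such that, for some $\beta\ge\beta_0$ and all $i$,

$$\|g_i(x_i)-f^\star(x_i)\|>\beta,\qquad\sum_{j<i}\|g_i(x_j)-f^\star(x_j)\|^2\le\beta^2.$$

For $\epsilon<1$ let $\mathfrak E_\epsilon=1\vee\mathfrak E(\mathcal F,\epsilon/4\gamma;f^\star)$. Since no margin exceeds one, we set $\mathfrak E_1=1$.

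**Definition 2** (Critical margin and discounted count). With $a/0=\infty$ for $a>0$, let

$$\epsilon_t^\star=\sup\{\epsilon\in(0,\eta_1]:\epsilon^2T_\epsilon(t)\le R\},\qquad D_\epsilon=\sum_{t:\,m_t\le\epsilon}\min\{1,\epsilon_t^\star/m_t\}.$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies both*

$$\mathrm{Reg}_T=O\Big(B_T+\frac R{\eta_1}\Big)\qquad\text{and}\qquad N_T=O\Big(\inf_\epsilon\Big\{D_\epsilon+\frac{R\,\mathfrak E_\epsilon}{\epsilon^2}\Big\}+\frac R{\eta_1^2}\Big).$$

The theorem has two immediate consequences.

- For the default $\eta_1=1$, the terms involving $\eta_1$ are absorbed. Theorem 1 then implies (1).
- Taking $\epsilon=1$ gives $N_T=O(D_1+R)$ for every class. This bound and the regret bound still hold if step 2 and the indicator in step 3 are deleted. That variant only runs the oracle and never optimizes over a version space.

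**Proof sketch.** Let $e_t$ be the oracle's error at $x_t$. The oracle guarantee gives $\sum_tp_te_t^2\le R$. A round with $e_t\ge u_t/2$ costs at most $e_t\le2p_te_t^2/\eta_t$, so these rounds cost $O(R/\eta_T)$ in total. Every other round is either correct, or is flagged and costs less than $\eta_t$. The same inequality limits the number of wrong flags, so $\eta_t$ follows $\epsilon_t^\star$. The query probability is thus about $\min\{1,\epsilon_t^\star/m_t\}$ at most. Appendix C.1 gives the full proof.

### 3.1 Tsybakov Noise

**Corollary 1.** *Let $T\ge R$, $\rho\ge0$, $c\ge1$, and $\mathfrak E_\epsilon\le E\le\infty$ for all $\epsilon$. Suppose that one of the following holds for all $\epsilon\in(0,1]$.*

*(a) $T_\epsilon\le c(T\epsilon^\rho+R/\epsilon^2)$, and $\eta_1=(R/T)^{1/(\rho+2)}$.*

*(b) $T_\epsilon(t)\le c(t\epsilon^\rho+R/\epsilon^2)$ and $t\epsilon^\rho\le c(T_\epsilon(t)+R/\epsilon^2)$ for all $t$, and $\eta_1=1$.*

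*Then, on the event of Theorem 1, $\mathrm{Reg}_T=O\big(R^{\frac{\rho+1}{\rho+2}}T^{\frac1{\rho+2}}\big)$ and $N_T=O\big(\Gamma\,R^{\frac\rho{\rho+2}}T^{\frac2{\rho+2}}\big)$, where*

$$\Gamma=\begin{cases}1&\rho<1,\\ \log T&\rho=1,\\ \min\big\{E^{\frac{\rho-1}{\rho+1}},\,(T/R)^{\frac{\rho-1}{\rho+2}}\big\}&\rho>1.\end{cases}$$

*The constants depend on $c$ and $\rho$.*

In comparison, (1) gives $\Gamma=\min\{E,T/R\}^{\rho/(\rho+2)}$. For i.i.d. contexts, the margin conditions in (a) and (b) hold with probability $1-\delta$ when $\Pr(m_t\le\epsilon)$ is $O(\epsilon^\rho)$ and $\Theta(\epsilon^\rho)$, respectively.

The gap is a property of the algorithms themselves. Take labels $\pm1$, the identity link, and contexts $(t,z_t)$ with $z_t$ i.i.d. uniform on $[0,1]$. Let the target have mean label $z_t$. For each $i\le T$, include a model that reverses this mean in round $i$ only. Whenever the target is feasible in round $t$, so is the $t$-th model. Hence SAGE queries all $T$ rounds with high probability. THYME has the same regret bound $\tilde O(T^{1/3})$ and makes $\tilde O(T^{2/3})$ queries.

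### 3.2 Extension: Learning with a Query Budget

To work within a budget of about $R/\eta^2$ queries, we fix the floor and tune the sampling rate.

> **Algorithm 2: THYME-Budget**
>
> The inputs are $\eta,b_1\in(0,1]$. Run steps 1–3 of Algorithm 1 with $\eta_t=\eta$ and
> $$p_t=\mathbf 1\{2w_t\ge u_t\}\min\{1,b_t/u_t\}.$$
> Halve the rate $b_t$ after every $\lceil223R/\eta^2\rceil$ queries.

**Theorem 2.** *Fix any $\bar\epsilon\in(0,1]$ with $\mathfrak E_{\bar\epsilon}\le\bar\epsilon^2/\eta^2$, and let $G=\sum_{t:\,m_t\le\bar\epsilon}\eta^2/(m_t\vee\eta)$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 2 satisfies both*

$$\mathrm{Reg}_T=O\Big(B_T+G+\frac R{b_1}\Big)\qquad\text{and}\qquad N_T=O\Big(\frac R{\eta^2}\log\Big(2+\frac{b_1G}R\Big)\Big).$$

The algorithm does not use $\bar\epsilon$, and $\bar\epsilon=1$ is always allowed. With $b_1=1$ it adapts to the margins at the price of a factor $O(\log T)$ in queries.

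### 3.3 Lower Bounds

Fix integers $d,E$ with $T\ge d\ge8\log_2(2T)$ and $E\ge d$. Fix any $\mu_1,\dots,\mu_T\in[0,1/2]$. An *instance* consists of a class, a target and an adversary, and the learner knows the class. Let $\mathcal I$ contain the instances with two actions and the identity link such that

$$|\mathcal F|\le2^d,\qquad\mathfrak E(\mathcal F,\beta;f)\le72E\ \text{ for all }\beta>0,\ f\in\mathcal F,\qquad m_t\ge\mu_t\ \text{ for all }t.$$

**Theorem 3.** *Let $\eta\in[1/T,1/4]$ and $A\subseteq\{t:\mu_t\le\eta\sqrt E\}$. There is a class $\mathcal F$ with the following property. For any prescribed margins $m_t\in[\mu_t,1]$ outside $A$, there is a law of independent contexts such that:*

*(a) Every target gives an instance of $\mathcal I$ with these margins outside $A$, and with $m_t\le\mu_t+3\eta$ on $A$.*

*(b) For $f^\star$ uniform on $\mathcal F$, every learner with $\mathbb E\sum_{t\in A}Z_t\le d/(100\eta^2)$ has*

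$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{16}\sum_{t\in A}\frac{\eta^2}{\mu_t\vee\eta}.$$

Let $B(\mu)$ be $B_T$ evaluated at $m=\mu$ and $R=d$. Let $G(\mu,\eta)=\sum_{t:\,\mu_t\le\eta\sqrt E}\eta^2/(\mu_t\vee\eta)$.

**Corollary 2** (Minimax trade-off). *Let $\eta\in[1/T,1/4]$. Some learner has $\mathbb EN_T=O(d/\eta^2)$ and $\mathbb E\,\mathrm{Reg}_T=O(B(\mu)+G(\mu,\eta))$ throughout $\mathcal I$. Every learner with $\mathbb EN_T\le d/(100\eta^2)$ throughout $\mathcal I$ has $\mathbb E\,\mathrm{Reg}_T=\Omega(B(\mu)+G(\mu,\eta))$ on some instance of $\mathcal I$.*

For the next statement, compute $\epsilon_t^\star$ and $D_\epsilon$ from $\mu$, with $R=d$ and $\eta_1=1$. Let $\mathcal Q=\inf_\epsilon\{D_\epsilon+d\,\mathfrak E_\epsilon/\epsilon^2\}$, with $\mathfrak E_\epsilon=E$ for $\epsilon<1$. This is the query bound of Theorem 1 at $\mu$.

**Corollary 3** (Optimality of Theorem 1). *Suppose a learner has $\mathbb E\,\mathrm{Reg}_T\le\kappa\,\mathbb EB_T$ throughout $\mathcal I$, where $\kappa\ge1$ and $B_T$ uses the realized margins and $R=d$. Then some instance of $\mathcal I$ has $\mu_t\le m_t\le\mu_t+O(\kappa\epsilon_T^\star\log T)$ for all $t$, and*

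$$\mathbb EN_T\ge\Omega\Big(\frac{\mathcal Q}{\kappa^2\log^2T}\Big)-d.$$

## 4 Imitation Learning with Selective Queries

There are now $T$ episodes of $H$ steps, with unobserved rewards in $[0,1]$. The adversary chooses the initial states and deterministic transition maps. Step $h$ has its own class, target $f_h^\star$ and oracle, satisfying Assumption 1. These define $\Psi_h$, $R_h$ and $\mathfrak E_{\epsilon,h}$. We put $R=\sum_hR_h$.

The comparator $\pi^\star$ plays the most likely label of $f_h^\star$. Regret is its total reward, from the same initial states and under the same maps, minus the learner's.

Let $m^\star_{t,h}$ be the margin at the state that $\pi^\star$ would reach at step $h$ of episode $t$. Let $T_{\epsilon,h}=\#\{t:m_{t,h}^\star\le\epsilon\}$ and $U_\epsilon(t)=\#\{s\le t:\min_hm^\star_{s,h}\le\epsilon\}$. Define

$$\epsilon_t^\star=\sup\{\epsilon\in(0,1]:\epsilon^2U_\epsilon(t)\le R\},\qquad D_{\epsilon,h}=\sum_{t:\,m^\star_{t,h}\le\epsilon}\min\{1,\epsilon_t^\star/m_{t,h}^\star\}^2.$$

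Note that $U_\epsilon(T)\le\sum_hT_{\epsilon,h}$ and $D_{\epsilon,h}\le T_{\epsilon,h}$.

After an unnoticed mistake, the learner may waste queries at states whose margins are uncontrolled. An adaptive cap on the queries per episode limits this waste.

> **Algorithm 3: THYME-IL**
>
> Start with floor $\eta=1$ and cap $k=1$. Always play the oracle's most likely action. Each episode starts *live*, and only live steps can be queried.
>
> 1. At a live step, compute $\hat m$, $u=\hat m\vee\eta$ and $w$ as in Algorithm 1, using the data of step $h$. Query with probability $\mathbf 1\{2w\ge u\}(\eta/u)^2$.
> 2. If $\hat m<\eta$, the episode is *flagged*. Otherwise, if it has now made $k$ queries, it is *capped*. In either case its later steps are not live.
> 3. After $n(\eta)$ capped episodes at the current pair $(\eta,k)$, double $k$. After $n(\eta)$ flagged episodes at the current floor, halve $\eta$ and reset $k=1$.

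**Theorem 4.** *With probability at least $1-\delta$, Algorithm 3 satisfies both*

$$\mathrm{Reg}_T=O\Big(H\log(2H)\inf_\epsilon\Big\{U_\epsilon(T)+\frac R{\epsilon^2}\Big\}\Big)$$

*and*

$$N_T=O\Big(\inf_\epsilon\sum_{h=1}^H\Big\{\log(2H)\,D_{\epsilon,h}+\frac{R_h\mathfrak E_{\epsilon,h}}{\epsilon^2}\Big\}\Big).$$

## 5 Conclusion

The query cost of optimal regret is governed by a discounted count of the rounds with small margin. Three questions remain open.

- *Individual classes.* Our lower bounds are worst-case over classes and require $E\ge d\ge8\log_2(2T)$. A particular class may be easier.
- *Stochastic contexts.* Theorem 2 of Sekhari et al. (2023a) uses the disagreement coefficient, which can be much smaller than $\mathfrak E_\epsilon$. We have not combined that refinement with discounting.
- *The horizon.* We do not know whether the factor $\log2H$ in Theorem 4 is needed.

## Appendix A. Further Discussion of Related Work

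**Selective sampling.** Bounds of the form (1) originate with Dekel et al. (2012) for linear models. Agarwal (2013) treated multiclass generalized linear models. The width in Algorithm 1 and the argument of Lemma 4 come from Sekhari et al. (2023a). Their lower bound concerns a hard margin and has no factor $\log|\mathcal F|$.

The closest antecedent of Corollary 1 is Hanneke and Yang (2015). They found the transition at $\rho=1$, and the same exponent for the star number, in PAC active learning with an unlimited i.i.d. pool. Their method uses the pool to make repeated queries, which an adversarial stream does not permit.

Zhu and Nowak (2022) and Ganju et al. (2025) use regression oracles with i.i.d. data. Huang et al. (2019) trade regret for labels on i.i.d. streams. Castro et al. (2023) randomize queries while preserving worst-case regret for expert advice. When all $\mu_t=0$, Corollary 2 gives the rate $T\sqrt{d/N}$ for $N$ queries, known from label-efficient prediction (Cesa-Bianchi et al., 2005).

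**Imitation learning.** Measuring margins along the comparator's trajectory, and arguing at the first deviation from it, are due to Sekhari et al. (2023a). Sekhari et al. (2023b) study preference queries. Sriraman et al. (2026) compare offline and on-policy learning from noisy experts.

## Appendix B. Useful Tools and Notation

Conditional expectations in round $t$ are taken given the past and $x_t$, before the query coin and the label are drawn. Define

$$e_t=\min\{1,\sqrt2\gamma\|f_t(x_t)-f^\star(x_t)\|\},\qquad r_t=\phi(f^\star(x_t))[y_t^\star]-\phi(f^\star(x_t))[\hat y_t].$$

Round $t$ is *accurate* if $e_t<u_t/2$. This is determined before the coin is drawn. Lemmas 1–4 apply to Algorithms 1 and 2, and to each step $h$ of Algorithm 3 with $R_h$ in place of $R$.

**Lemma 1.** *Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$, and let $a>0$. Each of the following holds for all $t$ simultaneously with probability at least $1-\exp(-a)$:*

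$$\sum_{s\le t}X_s\le2\sum_{s\le t}\bar X_s+a,\qquad\sum_{s\le t}\bar X_s\le2\sum_{s\le t}X_s+2a.$$

*Proof.* On $[0,1]$ we have $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$. Thus $\exp\sum(X_s-2\bar X_s)$ and $\exp\sum(\bar X_s/2-X_s)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma 2** (cf. Agarwal, 2013). *With probability at least $1-2\exp(-\iota)$,*

$$\sum_tZ_t\|f_t(x_t)-f^\star(x_t)\|^2\le\Psi,\qquad\sum_tZ_te_t^2\le R/2,\qquad\sum_tp_te_t^2\le R.$$

*On this event $e_t\le w_t$, so every inaccurate round has $2w_t\ge u_t$.*

*Proof.* Let $v_t=f_t(x_t)-f^\star(x_t)$ and $Y_t=v_t[y_t]-\langle\phi(f^\star(x_t)),v_t\rangle$. Strong convexity and the oracle guarantee give

$$\frac\lambda2\sum_tZ_t\|v_t\|^2\le\mathrm{Reg}(\mathcal F;T)+\sum_tZ_tY_t.$$

Given also $Z_t$, the variable $Y_t$ is centered and ranges over an interval of length at most $\sqrt2\|v_t\|$. By Hoeffding's lemma and Ville's inequality,

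$$\sum_tZ_tY_t\le\frac\lambda4\sum_tZ_t\|v_t\|^2+\frac\iota\lambda$$

with probability at least $1-\exp(-\iota)$. This proves the first inequality, and hence $\sum_tZ_te_t^2\le2\gamma^2\Psi\le R/2$. Lemma 1 for $Z_te_t^2$ gives $\sum_tp_te_t^2\le4\gamma^2\Psi+2\iota=R$. Finally, $f^\star$ is feasible in the definition of $w_t$. ∎

All upper-bound arguments below take place on this event.

**Lemma 3.** *(a) We have $|m_t-\hat m_t|\le e_t$. If $\hat y_t\ne y_t^\star$, then $m_t\le r_t\le e_t$ and $\hat m_t\le e_t$.*

*(b) An accurate round has $m_t<3u_t/2$. If also $\hat m_t\ge\eta_t$, then $\hat y_t=y_t^\star$ and $m_t>\eta_t/2$.*

*Proof.* Let $q=\phi(f^\star(x_t))$ and $\hat q=\phi(f_t(x_t))$. Sorting coordinates does not increase Euclidean distance, so $|m_t-\hat m_t|\le\sqrt2\|q-\hat q\|$. If $\hat y_t\neq y_t^\star$, then $m_t\le r_t$ and

$$r_t+\hat m_t\le(q-\hat q)[y_t^\star]-(q-\hat q)[\hat y_t]\le\sqrt2\|q-\hat q\|.$$

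Part (a) follows because $\phi$ is $\gamma$-Lipschitz and $m_t,\hat m_t,r_t\in[0,1]$. Part (b) follows from (a), using $u_t=\hat m_t$ for its second claim. ∎

**Lemma 4.** *For every $\epsilon\in(0,1)$, at most $217R\,\mathfrak E_\epsilon/\epsilon^2$ queried rounds have $m_t>0.9\epsilon$.*

*Proof.* By Lemma 2, at most $200R/\epsilon^2$ queried rounds have $e_t>\epsilon/20$. Each remaining round in question has $\hat m_t>0.85\epsilon$, and so $w_t>0.425\epsilon$. Some feasible $g_t$ therefore satisfies

$$\|g_t(x_t)-f^\star(x_t)\|>\frac{0.375\epsilon}{\sqrt2\gamma}>\zeta:=\frac\epsilon{4\gamma},\qquad\sum_{s<t}Z_s\|g_t(x_s)-f^\star(x_s)\|^2\le4\Psi.$$

Following Russo and Van Roy (2013), keep $\lfloor4\Psi/\zeta^2\rfloor+1\le17R/\epsilon^2$ lists. Append each such round $t$ to a list on whose contexts the squared errors of $g_t$ sum to at most $\zeta^2$. Such a list exists by pigeonhole. Every list satisfies Definition 1, so its length is at most $\mathfrak E_\epsilon$. ∎

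**Lemma 5.** *In selective sampling, $\mathrm{Reg}_T\le2\sum_tr_t+B_T$ with probability at least $1-(2+\log_2T)\exp(-\iota)$.*

*Proof.* Let $X_t$ be the $t$-th summand of $\mathrm{Reg}_T$, and let $s\in(0,1]$. Its conditional mean is $r_t$, and

$$X_t^2\le\mathbf 1\{\hat y_t\ne y_t^\star\}\le\mathbf 1\{m_t\le s\}+r_t/s.$$

Since $\exp(x)\le1+x+x^2$ on $[-1,1]$, Ville's inequality gives $\mathrm{Reg}_T\le2\sum_tr_t+sT_s+\iota/s$ with probability at least $1-\exp(-\iota)$. Take a union bound over dyadic $s\in(1/(2T),1]$. For $\epsilon\ge1/T$, choose $s\in(\epsilon/2,\epsilon]$ and use $2\iota\le R$. For smaller $\epsilon$, use $\mathrm{Reg}_T\le T\le R/\epsilon$. ∎

## Appendix C. Proofs for Selective Sampling

### C.1 Proof of Theorem 1

#### Supporting technical result

**Lemma 6.** *For every $t$:*

*(a) At most $4R/\eta_t^2$ of the first $t$ rounds are inaccurate.*

*(b) $\eta_t\le4\epsilon_t^\star$.*

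*(c) If $\eta_t<\eta_1$, then $T_{3\eta_t}(t)\ge R/\eta_t^2$.*

*Proof.* (a) An inaccurate round $s\le t$ has $p_se_s^2\ge\eta_su_s/4\ge\eta_t^2/4$. Apply Lemma 2.

(b) Since $n(\eta)\le9R/\eta^2$, summing over floors shows that at most $12R/\eta_t^2$ of the first $t$ rounds are flagged. By Lemma 3(b), a round $s\le t$ with $m_s\le\eta_t/4$ is flagged or inaccurate. Thus $T_{\eta_t/4}(t)\le16R/\eta_t^2$, which gives $\epsilon_t^\star\ge\eta_t/4$.

(c) At least $2R/\eta_t^2$ rounds were flagged at floor $2\eta_t$. Part (a), applied at the last of them, shows that at most $R/\eta_t^2$ were inaccurate. The others have margin below $3\eta_t$ by Lemma 3(b). ∎

#### Regret bound

An inaccurate round has $r_t\le e_t\le2e_t^2/u_t=2p_te_t^2/\eta_t$. These rounds contribute at most $2R/\eta_T$ to $\sum_tr_t$. An accurate flagged round has $r_t<\eta_t/2$, so these contribute at most $9R/\eta_T$ after summing over floors. All other rounds have $r_t=0$. Hence $\sum_tr_t\le11R/\eta_T$.

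If $\eta_T<\eta_1$, then $R/\eta_T\le3B_T$. Indeed, for $\epsilon\le3\eta_T$ we have $R/\eta_T\le3R/\epsilon$. For $\epsilon>3\eta_T$, Lemma 6(c) gives $R/\eta_T\le\epsilon T_\epsilon$. Lemma 5 now yields the regret bound.

#### Total number of queries

For each integer $j\ge0$, apply Lemma 1 with $a=\iota+j$ to

$$X_t=Z_t\,\mathbf 1\{t\text{ is accurate},\ m_t\le0.9^j\}.$$

These events fail with total probability at most $2\exp(-\iota)$. Given $\epsilon\in(0,1]$, choose $j$ with $0.9^j\in(0.9\epsilon,\epsilon]$. Then $\iota+j=O(R/\epsilon^2)$. We split the queries into three groups.

- *Rounds with $m_t>0.9^j$.* There are none if $\epsilon=1$. Otherwise Lemma 4 bounds their queries by $217R\,\mathfrak E_\epsilon/\epsilon^2$. This is the only step that needs the indicator in $p_t$.
- *Accurate rounds with $m_t\le0.9^j$.* Lemmas 3(b) and 6(b) give $p_t\le6\min\{1,\epsilon_t^\star/m_t\}$. These rounds make at most $12D_\epsilon+\iota+j$ queries.
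- *Inaccurate rounds with $m_t\le0.9^j$.* By Lemma 6(a) and (c), their number is at most
$$\min\{T_\epsilon,4R/\eta_T^2\}\le4T_{\epsilon\wedge3\eta_T}+4R/\eta_1^2.$$
Since $3\eta_T\le3\eta_t\le12\epsilon_t^\star$ for all $t$, we have $T_{\epsilon\wedge3\eta_T}\le12D_\epsilon$.

Adding the groups proves the bound for all $\epsilon$ simultaneously. The total failure probability is at most $(6+\log_2T)\exp(-\iota)\le\delta$. ∎

### C.2 Proof of Corollary 1

Let $a_t=(R/t)^{1/(\rho+2)}$. Taking $\epsilon=a_T$ in $B_T$ gives the regret bound. Suppose the upper margin condition holds at time $t$. For $\epsilon\ge a_T$, grouping the margins dyadically gives

$$\sum_{s\le t:\,m_s\le\epsilon}\min\{1,a_t/m_s\}\le\sum_{k\ge0:\,2^k\le2\epsilon/a_T}2^{1-k}T_{2^ka_t}(t)=O\Big(\frac R{a_t^2}\sum_{k\ge0:\,2^k\le2\epsilon/a_T}2^{k(\rho-1)}\Big).\tag{2}$$

In case (a), $\epsilon_s^\star\le a_T$, so (2) at $t=T$ bounds $D_\epsilon$.

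In case (b), the lower margin condition gives $\epsilon_s^\star=O(a_s)$. Apply (2) to the dyadic time blocks $(t/2,t]$. The factors $R/a_t^2$ form a geometric series, so the same bound holds.

Now take $\epsilon=1$ if $\rho\le1$, and $\epsilon=\min\{1,a_TE^{1/(\rho+1)}\}$ otherwise. The remark about i.i.d. contexts follows from Lemma 1 for $\mathbf 1\{m_t\le2^{-j}\}$ with $a=\iota+j$. ∎

### C.3 Proof of Theorem 2

#### Total number of queries

Consider the rounds run at rate $b=b_12^{-k}$. Their queries are bounded as follows.

- At most $217R/\eta^2$ have $m_t>\bar\epsilon$, by Lemma 4. There are none if $\bar\epsilon=1$.
- At most $2R/\eta^2$ are inaccurate, since those have $e_t\ge\eta/2$.
- At most $3bG/\eta^2+\iota$ are accurate with $m_t\le\bar\epsilon$. This follows from Lemma 1, since accurate rounds have $p_t\le3b/(2(m_t\vee\eta))$.

We require the last event for $0\le k\le\lfloor\log_2T\rfloor+1$. If such a rate is halved, then $223R\le220R+3bG$, so $bG\ge R$. Since $G\le T$, the last of these rates is never halved. Hence $O(\log(2+b_1G/R))$ rates are used, which proves the query bound. Moreover,

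$$R/b_T\le R/b_1+2G.$$

#### Regret bound

By Lemma 3, an accurate round with $\hat y_t\ne y_t^\star$ has $m_t\le r_t<\eta/2$. Since $\bar\epsilon\ge\eta$, these rounds contribute at most $G/2$ to $\sum_tr_t$.

An inaccurate round with $p_t<1$ has $r_t\le2p_te_t^2/b_t$. These contribute at most $2R/b_T$.

A round with $p_t=1$ has $r_t\le\epsilon\mathbf 1\{m_t\le\epsilon\}+p_te_t^2/\epsilon$ for every $\epsilon$. These contribute at most $B_T$.

Apply Lemma 5. The total failure probability is at most $(6+2\log_2T)\exp(-\iota)\le\delta$. ∎

### C.4 Proof of Theorem 3

#### Construction

Use labels $\pm1$ and describe a model by its mean label $g$. Its margin is $|g|$. Distances between score vectors are $1/\sqrt2$ times distances between means, so it suffices to bound the eluder dimension of the means at all scales.

Let $\mathbb F$ be the field with $M=2^d$ elements. The assumptions give $d\ge32$ and $M^{-1/4}\le1/(4T^2)$. For $t\in A$, let $\nu_t=\mu_t\vee2\eta$, and choose $S_t\subset\mathbb F$ of size $\lfloor M\eta^2/\nu_t^2\rfloor$. Its density $s_t$ satisfies

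$$\frac2{T^2}\le\frac{\eta^2}{2\nu_t^2}\le s_t\le\frac{\eta^2}{\nu_t^2}\le\frac14.$$

The models are indexed by $\theta\in\mathbb F$. On a context $x=(t,a,b)\in A\times\mathbb F^2$, define

$$g_\theta(x)=\big(1-2\cdot\mathbf 1\{a\theta+b\in S_t\}\big)\big(\nu_t+\eta\,\sigma(\theta,x)\big),$$

where the bits $\sigma(\theta,x)\in\{0,1\}$ are fixed below. There are also contexts $z\in[0,1]$, on which every model equals $z$.

In round $t\in A$, draw $(a,b)$ uniformly. In other rounds, present the prescribed margin as $z$. This gives the margins claimed in (a).

#### Eluder dimension

Let $k=36E$, and draw the bits independently and uniformly. Fix an index $\theta^\star$, a set of $k$ other indices, and a set of $k$ contexts in $A\times\mathbb F^2$. By Hoeffding's inequality, the probability that $\sigma(\theta,x)\ne\sigma(\theta^\star,x)$ for at most $k^2/4$ of these pairs is at most $\exp(-k^2/8)=\exp(-4.5kE)$. There are at most $M^{5k}\le\exp(3.5kd)$ choices. We can therefore fix the bits so that this never happens.

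Suppose Definition 1 holds for a sequence of length $2k$, with center $\theta^\star$ and scale $\beta$. The definition forces its contexts to be distinct elements of $A\times\mathbb F^2$. It also forces its models to be distinct and different from $\theta^\star$.

Any two means differ by at most $3\nu_t\le3\eta\sqrt E$, so $\beta^2<9E\eta^2$. Models with different bits at $x$ differ there by at least $\eta$. Each of the last $k$ models therefore has fewer than $9E=k/4$ bit disagreements with $\theta^\star$ on the first $k$ contexts. This contradicts the choice of bits and proves (a).

#### The sign changes are unpredictable

Let $\mathbb P$ be the law with $\theta$ uniform. Let $\mathbb P_0$ have the same contexts, but mean label $\nu_t$ in every round $t\in A$. Include the learner's random seed in its history.

Let $L_t(\theta)$ be the likelihood ratio of the learner's history before round $t$, under $\theta$ against $\mathbb P_0$. Let $\tau=\tau(\theta)$ be the first $t\le T$ with $L_t(\theta)>\sqrt M$, or $T+1$ if there is none. For $t\in A$, write $\xi_t(\theta)=\mathbf 1\{a\theta+b\in S_t\}$, where $x_t=(t,a,b)$.

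We claim that every $V\in[-1,1]$ determined by that history and $x_t$ satisfies

$$\big|\mathbb E[V(\xi_t-s_t)\mathbf 1\{t<\tau\}]\big|\le M^{-1/4}.\tag{3}$$

This is the second-moment argument of the leftover hash lemma. Put $\omega_\theta=L_t(\theta)\mathbf 1\{t<\tau(\theta)\}/M$. Then $\omega_\theta\le M^{-1/2}$ and $\mathbb E_0\sum_\theta\omega_\theta\le1$. The expectation in (3) equals

$$\mathbb E_0\Big[V\sum_\theta\omega_\theta(\xi_t(\theta)-s_t)\Big].$$

Given the history, the variables $\xi_t(\theta)$ are pairwise independent with mean $s_t$. By Cauchy–Schwarz, the absolute value is at most $(\mathbb E_0\sum_\theta\omega_\theta^2)^{1/2}\le M^{-1/4}$. This proves (3).

#### Few queries give little information

Bounding KL divergence by $\chi^2$ divergence, a label in round $t\in A$ has divergence from its $\mathbb P_0$ law at most

$$\frac{(g_\theta(x_t)-\nu_t)^2}{1-\nu_t^2}\le\frac43\eta^2+\frac{25}3\nu_t^2\xi_t.$$

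Other rounds contribute zero. The chain rule and (3) with $V=Z_t$ give

$$\mathbb E\log L_\tau\le10\eta^2\,\mathbb E\sum_{t\in A}Z_t+3TM^{-1/4}\le\frac d{10}+\frac12.$$

Since $x\log(1/x)\le1/2$, a change of measure shows that the negative part of $\log L_\tau$ has expectation at most $1/2$. Thus

$$\mathbb P(\tau\le T)\,\frac{d\log2}2\le\frac d{10}+1,$$

and so $\mathbb P(\tau\le T)\le1/2$.

#### Regret

For $t\in A$, let $W=\mathbf 1\{\hat y_t=-1\}$. Then $\mathbf 1\{\hat y_t\ne y_t^\star\}=W+(1-2W)\xi_t$, and $W+(1-2W)s_t\ge s_t$. Applying (3) with $V=1-2W$ gives

$$\mathbb P(\hat y_t\ne y_t^\star)\ge s_t\,\mathbb P(t<\tau)-M^{-1/4}\ge s_t/4.$$

Each such error costs at least $\nu_t$ in expectation, and no round has negative expected regret. Therefore

$$\mathbb E\,\mathrm{Reg}_T\ge\sum_{t\in A}\frac{\eta^2}{8\nu_t}\ge\frac1{16}\sum_{t\in A}\frac{\eta^2}{\mu_t\vee\eta}.\qquad∎$$

### C.5 Proofs of Corollaries 2 and 3

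In this subsection $T_\epsilon(t)$, $\epsilon_t^\star$ and $D_\epsilon$ are computed from $\mu$, with $R=d$ and $\eta_1=1$. We use

$$\epsilon_t^\star\ge\sqrt{d/T},\qquad\inf_{\epsilon<\epsilon_t^\star}\Big\{\epsilon T_\epsilon(t)+\frac d\epsilon\Big\}\le\frac{2d}{\epsilon_t^\star},\qquad T_{\epsilon_T^\star}\ge\frac d{(\epsilon_T^\star)^2}.\tag{4}$$

The first two follow from Definition 2. The third follows from right-continuity of $T_\epsilon$ if $\epsilon_T^\star<1$, and from $T\ge d$ otherwise.

*Proof of Corollary 2.* The square loss on the simplex is exp-concave. Exponential weights is therefore an oracle with regret $O(\log|\mathcal F|)$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). With $\delta=1/T$, we may take $R=\Theta(d)$.

Apply Theorem 2 with floor $\eta/9$, with $\bar\epsilon=\min\{1,\eta\sqrt E\}$, and with $b_1=\min\{1,R/G(\mu,\eta)\}$. Since $m_t\ge\mu_t$, we have $G\le G(\mu,\eta)$ and $B_T=O(B(\mu))$. This proves the upper bound.

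Theorem 3 with the largest allowed $A$ gives the lower bound $G(\mu,\eta)/16$. Next apply it with $\eta'=\epsilon_T^\star/4$, letting $A$ consist of $\lfloor d/(100\eta'^2)\rfloor$ rounds with $\mu_t\le\epsilon_T^\star$. These exist by (4). The query condition now holds for every learner. The regret is at least $|A|\eta'/64=\Omega(d/\epsilon_T^\star)=\Omega(B(\mu))$. Take the worse of the two instances. ∎

*Proof of Corollary 3.* First, $\mathcal Q\ge d/(\epsilon_T^\star)^2$. For $\epsilon\le\epsilon_T^\star$ this follows from the second term in $\mathcal Q$. For larger $\epsilon$ it follows from $D_\epsilon\ge T_{\epsilon_T^\star}$ and (4). Also $\mathcal Q\le2T$. Put

$$J=\log_2T,\qquad\eta_0=\sqrt{2d/\mathcal Q}\le\sqrt2\,\epsilon_T^\star,\qquad\eta=100\kappa J\eta_0\ge1/T.$$

It suffices to prove $\mathbb EN_T\ge d/(100\eta^2)-d$. This is trivial if $\eta>1/4$, so assume $\eta\le1/4$.

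Let $\bar\epsilon=\min\{1,\eta_0\sqrt E\}$. Then $d\,\mathfrak E_{\bar\epsilon}/\bar\epsilon^2\le\mathcal Q/2$, so $D_{\bar\epsilon}\ge\mathcal Q/2=d/\eta_0^2$. By (4), the values $\epsilon_t^\star$ fall into at most $J$ dyadic ranges. The rounds of some range contribute at least $d/(J\eta_0^2)$ to $D_{\bar\epsilon}$.

Let $t_0$ be the last round of that range. Put $a=\epsilon_{t_0}^\star$ and $A=\{t\le t_0:\mu_t\le\bar\epsilon\}$. Then

$$\sum_{t\in A}\frac{2a}{\mu_t\vee a}\ge\frac d{J\eta_0^2}.$$

Since $\eta\le150\kappa Ja$, it follows that

$$\frac1{16}\sum_{t\in A}\frac{\eta^2}{\mu_t\vee\eta}\ge\frac{\eta^2}{16\cdot150\kappa J}\cdot\frac d{2aJ\eta_0^2}>\frac{2\kappa d}a.$$

Apply Theorem 3. Outside $A$, prescribe margins $\mu_t$ up to time $t_0$ and margins $1$ afterwards. By (4), this instance has $B_T\le2d/a$. The learner's regret guarantee therefore forces $\mathbb E\sum_{t\in A}Z_t>d/(100\eta^2)$ for some target.

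Finally, change the margins after $t_0$ to $\mu_t$. This does not affect the queries in $A$. The resulting instance has $\mu_t\le m_t\le\mu_t+3\eta$ for every $t$. ∎

## Appendix D. Proof for Imitation Learning (Theorem 4)

### Supporting technical results

Apply Lemma 2 at each step $h$, with query probability zero at steps that are not live. Call an episode *bad* if it has an inaccurate live step, and *good* otherwise. Let $\eta_t$ be the floor in episode $t$, and let $L=28+12\log_2H$.

An inaccurate live step in an episode $s\le t$ has $p_{s,h}e_{s,h}^2\ge\eta_t^2/4$. Also, an episode can be capped only when $k\le H$. Among the first $t$ episodes there are therefore at most

- $4R/\eta_t^2$ bad episodes,
- $12R/\eta_t^2$ flagged episodes, and
- $12(1+\log_2H)R/\eta_t^2$ capped episodes.

In a good episode, Lemma 3(b) shows by induction that every live state is on the trajectory of $\pi^\star$. If the episode is also neither flagged nor capped, it follows $\pi^\star$ throughout, and all its margins exceed half its floor. Hence $U_{\eta_t/2}(t)\le LR/\eta_t^2$, which gives

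$$\eta_t\le\sqrt L\,\epsilon_t^\star.\tag{5}$$

If $\eta_T<1$, at least $R/\eta_T^2$ good episodes were flagged at floor $2\eta_T$. Each has a comparator state with margin below $3\eta_T$. Considering the cases $\epsilon\le3\eta_T$ and $\epsilon>3\eta_T$, we obtain, for every $\epsilon\in(0,1]$,

$$\frac R{\eta_T^2}\le\frac{9R}{\epsilon^2}+U_{\epsilon\wedge3\eta_T}(T).\tag{6}$$

### Regret bound

Only bad, flagged or capped episodes can incur regret, and each incurs at most $H$. Thus $\mathrm{Reg}_T\le HLR/\eta_T^2$. Apply (6).

### Total number of queries

Fix a floor $\eta$, and let $k$ be the largest cap used with it. Its bad episodes make at most $4kR/\eta^2$ queries.

If $k>1$, at least $8R/\eta^2$ episodes were capped at $k/2$. At least $4R/\eta^2$ of them were good, and these made at least $2kR/\eta^2$ queries. So the bad episodes at this floor make at most twice as many queries as the good ones. Adding the case $k=1$ and summing over floors gives

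$$N_T\le3N_{\mathrm{good}}+6R/\eta_T^2,\tag{7}$$

where $N_{\mathrm{good}}$ counts the queries in good episodes. By (5), $U_{\epsilon\wedge3\eta_T}(T)\le9L\sum_hD_{\epsilon,h}$. Together with (6), this bounds the last term of (7) as required.

Let $I_{t,h}$ indicate that step $h$ of episode $t$ is live and that steps $1,\dots,h$ are accurate. It is determined before the query coin, and $N_{\mathrm{good}}\le\sum_{t,h}I_{t,h}Z_{t,h}$. When $I_{t,h}=1$, the visited state is the comparator's. Lemma 3(b) and (5) then give

$$p_{t,h}\le\tfrac94L\min\{1,\epsilon_t^\star/m^\star_{t,h}\}^2.$$

For each $h$, split these queries at margin $0.9^j\in(0.9\epsilon,\epsilon]$, as in Appendix C.1. Use Lemma 4 above this margin, and Lemma 1 with $a=\iota+j$ below it. For all $\epsilon$ simultaneously,

$$\sum_tI_{t,h}Z_{t,h}=O\big(LD_{\epsilon,h}+R_h\mathfrak E_{\epsilon,h}/\epsilon^2\big).$$

Summing over $h$ and substituting in (7) proves the query bound. The total failure probability is at most $4H\exp(-\iota)\le\delta$. ∎
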